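# On the Convergence Exponent of Success Conditioning in Robust MDPs with Few States

Claude

*Autonomous unpublished manuscript*

**Abstract.** Success conditioning reweights each action of a policy by its expected return. Brun and Sun bound its iteration complexity on discounted Markov decision processes (MDPs) by $\mathcal O(1/\varepsilon^p)$, with an exponent that diverges as the discount factor $\gamma$ approaches one. Their argument rests on monotonicity and contraction alone. We show that a diverging exponent is unavoidable for robust MDPs, which have both properties, even when the number of states is fixed. With $n$ non-absorbing states, the optimal exponent equals one if and only if $\gamma\le 1/n$. With two states and $\gamma>1/2$, it is the root of $\gamma^p(p-1)^{p-1}=(1-\gamma)p^p$. For large $n$, it is $\frac1{1-\gamma}\big(1-(1+o(1))\frac{\log n}{2n}\big)$. The same results hold for natural policy gradient with any constant step size.

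## 1 Introduction

Success conditioning (SC) improves a randomized policy by imitating the part of its own behavior that turned out well. At each state, it multiplies the probability of every action by that action's expected return and renormalizes. Russo [1] formalized the update as a model of rejection-sampling fine-tuning. It coincides with tabular reward-weighted regression, whose convergence and eventual linear rate were proved by Štrupl et al. [2].

Brun and Sun [3] gave explicit iteration bounds. For a discounted Markov decision process (MDP), they compare blocks of SC iterations with steps of value iteration and obtain the bound $\mathcal O(1/\varepsilon^p)$. Their explicit exponent is at least of order $\frac1{1-\gamma}\log\frac1{1-\gamma}$, and they leave open how far it can be reduced. Their argument uses the transitions only through the monotonicity and contractivity of the Bellman operator. *Robust* MDPs [4, 5], in which an adversary chooses the transitions, share both properties. In that setting, SC describes a player who repeatedly imitates its wins against a best-responding opponent.

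In this work, we ask which exponent is achievable in this generality. We fix the number $n$ of non-absorbing states and let the leading constant depend arbitrarily on $n$ and $\gamma$. Long chains of states therefore cannot be the cause of slow convergence, and one might expect the optimal exponent $p_n^*(\gamma)$ to equal one. We prove the following instead.

- For every $n$, there is a sharp threshold: $p^*_n(\gamma)=1$ exactly when $\gamma\le1/n$.
- For two states, we determine the exponent exactly. It is $2$ at $\gamma=2\sqrt2-2$, about $28.2$ at $\gamma=0.99$, and grows as about $0.278/(1-\gamma)$.
- As $n$ grows, the exponent approaches $1/(1-\gamma)$ from below, with relative deficit asymptotic to $(\log n)/(2n)$.

The hard instances have a uniform initial policy and only polylogarithmically many actions in $1/\varepsilon$. The adversary is essential, since for an ordinary MDP linearity gives exponent one (Section 3). Our results thus mark the limit of any analysis that, like that of [3], does not use linearity.

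The closest work on robust MDPs is that of Li, Lan, and Zhao [6], who prove upper bounds for policy mirror descent. Appendix A compares our results with theirs. Matching upper and lower bounds with exponent one are known for natural policy gradient in ordinary finite-horizon MDPs [7] and for inexact reward-weighted updates in bandits [8]. Our first estimate combines the telescoping argument for natural policy gradient [9] with the log-sum inequality, as in the analysis of alternating minimization [10]. The rate $k^{-(1-\gamma)}$ is familiar from Q-learning with step size $1/k$ [11], and cyclic geometric schedules are classical in search theory [12].

## 2 Problem Description

A robust MDP has a set $\mathcal S'$ of $n$ non-absorbing states, an absorbing state $\overline s$, and a finite action set $\mathcal A$. Its rewards are $R(s,a,s')\in[0,1]$, and its discount factor is $\gamma\in(0,1)$. Each pair $(s,a)$ has a nonempty compact set $\mathcal P(s,a)$ of distributions on $\mathcal S:=\mathcal S'\cup\{\overline s\}$. For $V:\mathcal S'\to\mathbb R$, extended by $V(\overline s)=0$, let

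$$
Q[V](s,a):=\min_{P\in\mathcal P(s,a)}\sum_{s'\in\mathcal S}P(s')\big(R(s,a,s')+\gamma V(s')\big).
$$

For a stationary policy $\pi$, the operator $(B_\pi V)(s):=\sum_a\pi(a\mid s)Q[V](s,a)$ is monotone and is a $\gamma$-contraction in the supremum norm. Its fixed point $V_\pi$ is the worst-case discounted return of $\pi$, and we put $Q_\pi:=Q[V_\pi]$. Ordinary MDPs are the case in which each $\mathcal P(s,a)$ is a singleton.

Let $\pi_0$ be the initial policy and $\mathcal A_0(s)$ its support at $s$. We write $\underline\pi$ for its smallest positive probability and set $L:=\log(1/\underline\pi)$. The optimal restricted value function $V^*$ is the unique solution of $V^*(s)=\max_{a\in\mathcal A_0(s)}Q[V^*](s,a)$. We adopt the normalization of [3].

**Assumption 1.** For all $s\in\mathcal S'$, $V_{\pi_0}(s)>0$ and $V^*(s)\le1$.

### 2.1 The Success Conditioning Update

Write $V_k:=V_{\pi_k}$ and $Q_k:=Q_{\pi_k}$. The SC iterates are

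$$
\pi_{k+1}(a\mid s)=\frac{\pi_k(a\mid s)\,Q_k(s,a)}{V_k(s)}. \tag{1}
$$

Lemma 1 extends the improvement property of [1, 2, 3] to robust MDPs and shows that (1) is well defined. Lemmas and corollaries are proved in Appendix B.

**Lemma 1.** *Let Assumption 1 hold. Then $V_k\le V_{k+1}\le V^*$ for all $k\ge0$.*

### 2.2 Interpretation under Binary Rewards

Every instance can be rewritten with a single binary terminal reward. Fix $\gamma'\in(\gamma,1]$ and add a goal state that pays $1$ and then moves to $\overline s$. Replace each transition to $s'$ by a lottery that moves to $s'$ with probability $\gamma/\gamma'$, to the goal with probability $(1-\gamma/\gamma')R(s,a,s')$, and to $\overline s$ otherwise. Remove all other rewards.

Under discount $\gamma'$, this multiplies the values on $\mathcal S'$ by $\gamma'-\gamma$ and leaves (1) unchanged. For $\gamma'=1$, the policy $\pi_{k+1}$ is the action distribution of $\pi_k$ conditioned on reaching the goal against a best response.

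### 2.3 The Optimal Exponent

We define $p_n^*(\gamma)$ as the infimum of all $p>0$ for which some constant $C=C(n,\gamma,p)$ satisfies

$$
\max_{s\in\mathcal S'}\big(V^*(s)-V_k(s)\big)\le C\,L\,(k+1)^{-1/p}\qquad\forall k\ge0 \tag{2}
$$

on every instance with $n$ non-absorbing states and discount $\gamma$ that obeys Assumption 1. The number of actions is unrestricted. Inequality (2) guarantees an $\varepsilon$-optimal policy within $(CL/\varepsilon)^p$ iterations.

## 3 Convergence Rates for Robust MDPs

In this section, we bound $p_n^*(\gamma)$ from above. We measure errors by

$$
f_k(s):=V^*(s)\log\frac{V^*(s)}{V_k(s)}\qquad\text{and}\qquad F_k:=\max_{s\in\mathcal S'}f_k(s).
$$

These quantities are nonnegative and nonincreasing in $k$ by Lemma 1, and $f_k(s)\ge V^*(s)-V_k(s)$. Proposition 1 is the only other fact about SC that the upper bounds use.

**Proposition 1.** *Let Assumption 1 hold. For all $s\in\mathcal S'$ and $k\ge0$,*

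$$
\sum_{j=0}^k\big(f_j(s)-\gamma F_j\big)\le L. \tag{3}
$$

*In particular, $F_0\le L/(1-\gamma)$.*

*Proof.* Choose $a^*\in\mathcal A_0(s)$ with $Q[V^*](s,a^*)=V^*(s)$. Let $P$ attain the minimum defining $q:=Q_j(s,a^*)$, and let $r\ge0$ be the expected immediate reward under $P$. Then

$$
q=r+\gamma\sum_{s'\in\mathcal S'}P(s')V_j(s')\ \le\ V^*(s)\ \le\ \tilde q:=r+\gamma\sum_{s'\in\mathcal S'}P(s')V^*(s').
$$

Since $\tilde q>0$ and $V_j>0$ on $\mathcal S'$, we have $q>0$. Therefore,

$$
V^*(s)\log\frac{V^*(s)}q\le\tilde q\log\frac{\tilde q}q\le\gamma\sum_{s'\in\mathcal S'}P(s')f_j(s')\le\gamma F_j. \tag{4}
$$

The first inequality holds because $z\log(z/q)$ increases for $z\ge q$, and the second is the log-sum inequality. By (4) and (1),

$$
f_j(s)-\gamma F_j\le V^*(s)\log\frac{q}{V_j(s)}=V^*(s)\log\frac{\pi_{j+1}(a^*\mid s)}{\pi_j(a^*\mid s)}.
$$

The right side telescopes to at most $L$. For the last claim, take $k=0$ and maximize over $s$. ∎

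In an ordinary MDP, the distribution $P$ in (4) does not depend on $j$. We may then sum over $j$ before maximizing over states, which gives $\sum_jf_j(s)\le L/(1-\gamma)$ and hence exponent one. An adversary can instead steer toward whichever state is currently worst. Theorem 1 bounds the resulting slowdown by weighting each state with a power of its own error. For $p\ge1$, with $0^0:=1$, let

$$
\psi(p):=\max_{z\in[0,1]}z^{p-1}(\gamma-z)=\frac{\gamma^p(p-1)^{p-1}}{p^p}.
$$

**Theorem 1.** *Let Assumption 1 hold, and let $p\ge1$ satisfy $\mu:=1-\gamma-(n-1)\psi(p)>0$. For all $s\in\mathcal S'$ and $k\ge0$,*

$$
V^*(s)-V_k(s)\le\frac L{1-\gamma}\left(\frac{n(1-\gamma)}{\mu\,(k+1)}\right)^{1/p}.
$$

*Proof.* The weights $f_j(s)^{p-1}$ are nonnegative and nonincreasing in $j$. Summation by parts and (3) give

$$
\sum_{j=0}^kf_j(s)^{p-1}\big(f_j(s)-\gamma F_j\big)\le L\,F_0^{p-1}.
$$

Add these inequalities over $s$. For each $j$, a state attaining $F_j$ contributes $(1-\gamma)F_j^p$, and every other state contributes at least $-\psi(p)F_j^p$. Hence

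$$
\mu(k+1)F_k^p\le\mu\sum_{j=0}^kF_j^p\le nL\Big(\frac L{1-\gamma}\Big)^{p-1}. \qquad ∎
$$

Theorem 1 is effective for small $n$, and Theorem 2 treats large $n$. Its proof shows that a state can be the worst one, with (3) nearly tight, only for a short time before a long rest.

**Theorem 2.** *Let Assumption 1 hold. Then $F_k\le\frac L{1-\gamma}k^{-(1-\gamma)}$ for all $k\ge1$. If $n$ is sufficiently large in terms of $\gamma$, then also*

$$
F_k\le\frac{2L}{1-\gamma}\,k^{-(1-\gamma+\alpha_n)},\qquad\text{where}\qquad\alpha_n=(1-\gamma)\,\frac{\log n-\mathcal O_\gamma(\log\log n)}{2n}.
$$

*Proof.* If $L=0$, then $F_0=0$, so assume $L>0$. For real $t\ge0$, put $F(t):=F_{\lfloor t\rfloor}$ and $Y(t):=L/\gamma+\int_0^tF(u)\,du$. Linear interpolation of (3) gives

$$
\int_0^tf_{\lfloor u\rfloor}(s)\,du\le\gamma Y(t). \tag{5}
$$

Say that $s$ *leads* at time $t$ if $f_{\lfloor t\rfloor}(s)=F(t)$. Applying (5) to a leader shows that the slack $\sigma(t):=\gamma-tF(t)/Y(t)$ is nonnegative. Almost everywhere, $d\log Y/d\log t=\gamma-\sigma$. Since $\gamma Y(1)\le L/(1-\gamma)$,

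$$
F_k\le\frac{\gamma Y(k)}k\le\frac L{1-\gamma}\,k^{\gamma-1}\exp\Big(-\int_1^k\sigma(t)\frac{dt}t\Big). \tag{6}
$$

This proves the first claim. For the second, define

$$
w:=\frac{\log n-2\log\log n}\gamma,\qquad z_0:=\frac wn,\qquad\theta:=\frac{z_0e^{\gamma w}}{\gamma-z_0},\qquad\lambda:=(\gamma-z_0)(1-\gamma-\theta).
$$

Then $\theta=\mathcal O_\gamma(1/\log n)$ and $\lambda=\gamma(1-\gamma)-\mathcal O_\gamma(1/\log n)\in(0,1)$.

Suppose that one state leads at both $t$ and $t'$, where $t<t'\le e^wt$, and that $\sigma(t),\sigma(t')\le z\le z_0$. The bound on $\sigma(t)$ gives $Y(t)\le tF(t)/(\gamma-z_0)$. By (5) and monotonicity,

$$
tF(t)+(t'-t)F(t')\le\gamma Y(t'). \tag{7}
$$

Subtracting $t'F(t')$ from both sides yields

$$
t\big(F(t)-F(t')\big)\le\sigma(t')Y(t')\le z_0e^{\gamma w}Y(t)\le\theta\,tF(t),
$$

so $F(t')\ge(1-\theta)F(t)$. Substituting this and $Y(t')\le Y(t)+(t'-t)F(t)$ into (7) gives

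$$
(1-\gamma-\theta)(t'-t)F(t)\le\sigma(t)Y(t)\le\frac{z\,tF(t)}{\gamma-z_0}.
$$

Thus $\log(t'/t)\le z/\lambda$.

Now consider any interval of length $w$ in the variable $\log t$. There are $n$ possible leaders, so for $z\le z_0$ the set where $\sigma\le z$ has measure at most $nz/\lambda$ in this interval. The integral of $\sigma$ over the interval is therefore at least

$$
\int_0^{\lambda w/n}\Big(w-\frac{nz}\lambda\Big)dz=\alpha_nw,\qquad\text{where }\alpha_n:=\frac{\lambda w}{2n}.
$$

Hence the integral in (6) is at least $\alpha_n(\log k-w)$. Finally, $e^{\alpha_nw}\le2$ for large $n$. ∎

## 4 Lower Bound for Robust MDPs

In this section, we construct instances on which SC is slow. Let $G(x):=1+x+\dots+x^{n-1}$. For $\gamma>1/n$, define

$$
\underline p_n(\gamma):=\sup\big\{p\ge1:\ G(x)<\gamma\,G(x^{1-1/p})\text{ for some }x\in(0,1)\big\}. \tag{8}
$$

At $p=1$, the inequality reads $G(x)<\gamma n$ and holds for small $x$. By continuity, $\underline p_n(\gamma)>1$. Theorem 3 shows that SC can be forced to exhibit every exponent between $1$ and this value.

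**Theorem 3.** *Let $n\ge2$, $\gamma\in(1/n,1)$, and $1<p<\underline p_n(\gamma)$. There is a constant $C$ such that, for every sufficiently small $\varepsilon>0$, some robust MDP with discount $\gamma$ has the following properties:*

1. *It has $n$ non-absorbing states and at most $(\log(1/\varepsilon))^C$ actions.*
2. *The uniform initial policy satisfies Assumption 1 and $Q_0\ge1/2$.*
3. *From this policy, $\max_s(V^*(s)-V_k(s))>\varepsilon$ for all $k\le\varepsilon^{-p}$.*

In the construction, the states take turns being the worst. Each state rests on a safe action with a small fixed loss. Its better actions expose it to the errors of other states, so they lose weight while those errors are large. Once the state is itself the worst, its next action regains weight, but slowly. During this recovery, the state's error suppresses the better actions elsewhere.

We first prescribe a schedule for this process and build an instance around it. An error in one switching time affects all later ones, so we leave one reward parameter free for each switch. Proposition 2 selects these parameters by a fixed-point argument.

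### 4.1 The Schedule

Lemma 2 selects the growth rate of the schedule.

**Lemma 2.** *Under the hypotheses of Theorem 3, there is $x\in(0,1)$ such that*

$$
y:=x^{1-1/p},\qquad\kappa:=\frac{\gamma G(y)}{G(x)}-1,\qquad\beta:=\frac\kappa{1-y^n}
$$

*satisfy $0<\beta\le\gamma/4$.*

Fix this $x$ and let $\rho:=x^{1/p}=x/y$. Until the proof of Theorem 3, the positive constants $c$, $C_0$, and those in $\mathcal O(\cdot)$ depend only on $n,\gamma,p,x$. The value of $c$ may change between occurrences. Let $\xi>0$ be sufficiently small in terms of the same quantities, and let $M\ge2$ be an integer. Set

$$
T:=\lceil C_0\,\xi^{-2}\log(M/\xi)\rceil,
$$

where $C_0\ge1$ is chosen in the proof of Proposition 2. In particular, $\xi T\ge4$. For $i\in\mathbb Z$, define

$$
\delta_i:=\xi\rho^i,\qquad\Delta_i:=\delta_i-\delta_{i+n}=(1-\rho^n)\delta_i,\qquad t_i:=Tx^{1/2-i}.
$$

We write the states as $s_i$, with indices taken modulo $n$. *Phase $m$* is the interval $[t_{m-1},t_m)$. Iteration $k$ corresponds to time $T+k$, so SC starts inside phase $1$.

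Let $\iota(t,s)$ be the smallest $i$ with $s_i=s$ and $t_i>t$. The intended value of state $s$ at time $t$ is $1-\delta_{\iota(t,s)}$. Thus $s_m$ is the worst state during phase $m$, and its loss falls from $\delta_m$ to $\delta_{m+n}$ at time $t_m$.

For $u$ in phase $m$, let $h_i(u):=\gamma\rho^{-r}-1$, where $r\in\{0,\dots,n-1\}$ is the residue of $i-m$ modulo $n$. Define

$$
H_i(t):=\int_0^th_i(u)\,du+\beta\rho^{-n}\min\{t,t_{i-n}\}-\beta t.
$$

The quantity $\Delta_iH_i(t)$ will approximate the log-odds of the two actions involved in the switch at $t_i$. Lemma 3 shows that it first vanishes at the prescribed time.

**Lemma 3.** *We have $H_i(t_i)=0$, and $H_i(t)\ge\kappa x^n\min\{t,\,t_i-t\}$ for $0<t\le t_i$.*

### 4.2 The Instance

For $1\le i\le M+n$, state $s_i$ has an action labeled $i$. The free parameters are $\beta_1,\dots,\beta_M\in[\beta-\sqrt\xi,\beta+\sqrt\xi]$, and we put $\beta_i:=\beta$ for $i\le0$. The adversary may choose any distribution on $\mathcal S$. The rewards are

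$$
\begin{aligned}
R(s_i,i,\overline s)&:=1-\delta_i,\\
R(s_i,i,s_j)&:=1-\gamma-\delta_i+\gamma\delta_j+\beta_{i-n}\Delta_{i-n}\qquad(i-n<j\le i).
\end{aligned}
$$

They lie in $[0,1]$ for small $\xi$. When the values are $V=1-e$, the loss $\phi_i(e):=1-Q[1-e](s_i,i)$ of action $i$ is

$$
\phi_i(e)=\delta_i+\Big[\gamma\max_{i-n<j\le i}\big(e(s_j)-\delta_j\big)-\beta_{i-n}\Delta_{i-n}\Big]_+. \tag{9}
$$

Choose positive weights $\omega_T(i)$ that sum to one at each state and satisfy

$$
\log\frac{\omega_T(i)}{\omega_T(i+n)}=\Delta_iH_i(T)\qquad(1\le i\le M).
$$

Since $|H_i(T)|=\mathcal O(T)$ and $\sum_{i\ge1}\Delta_i=\mathcal O(\xi)$,

$$
K:=\big\lceil2/\min_i\omega_T(i)\big\rceil\le3(M+n)e^{\mathcal O(\xi T)}. \tag{10}
$$

Round the numbers $K\omega_T(i)$ up or down to integers $K_i$ that sum to $K$ at each state, and include $K_i$ identical copies of action $i$. Every state now has $K$ actions, and $\chi_i:=K_i/(K\omega_T(i))\in[1/2,3/2]$. Under SC from the uniform policy, the copies keep equal probabilities and their total follows (1). We therefore track only these totals.

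### 4.3 Tuning the Rewards

A *candidate* consists of parameters $\beta_1,\dots,\beta_M$ as above and vectors $e_t\in\mathbb R^{\mathcal S'}$, one for each integer $T\le t\le\lceil t_M\rceil$, such that

$$
(1-\xi)\,\delta_{\iota(t/(1-\xi),\,s)}\ \le\ e_t(s)\ \le\ (1+\xi)\,\delta_{\iota(t/(1+\xi),\,s)}. \tag{11}
$$

Condition (11) allows a relative error $\xi$ in both the levels and the switching times. The candidates form a nonempty compact box. For each of them, $0\le e_t\le2\xi$ and $0\le\phi_i(e_t)\le3\xi$. Given a candidate, define

$$
\omega_{t+1}(i):=\omega_t(i)\big(1-\phi_i(e_t)\big),\qquad\Lambda_i(t):=\log\frac{\omega_t(i)}{\omega_t(i+n)},\qquad\hat\pi_t(i\mid s_i)\propto\chi_i\,\omega_t(i).
$$

These are the policies that SC would produce if its values were $1-e_t$. Lemma 4 describes their behavior.

**Lemma 4.** *For every candidate and every integer $T\le t\le\lceil t_M\rceil$, the following statements hold.*

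*(a) If $1\le i\le M+n$ and $t\ge(1+\xi)t_{i-n}$, then $\phi_i(e_t)=\delta_i$.*

*(b) If $1\le i\le M$ and $t\ge(1+\xi)t_{i-1}$, then*

$$
\Lambda_i(t+1)-\Lambda_i(t)\le\phi_{i+n}(e_t)-\phi_i(e_t)\le-\tfrac12(1-\gamma)\Delta_i.
$$

*(c) If $1\le i\le M$ and $t\le\lceil t_i\rceil$, then*

$$
\frac{\Lambda_i(t)}{\Delta_i}=H_i(t)+\rho^{-n}(\beta_{i-n}-\beta)\big[\min\{t,t_{i-n}\}-T\big]_+-(\beta_i-\beta)(t-T)+\mathcal O(\xi t).
$$

Proposition 2 shows that some candidate is an exact SC trajectory.

**Proposition 2.** *There is a candidate such that SC, started from the uniform policy on the instance with that candidate's parameters, satisfies $V_k=1-e_{T+k}$ whenever $T+k\le\lceil t_M\rceil$.*

*Proof.* Put $\hat e_t(s):=\sum_{i:s_i=s}\hat\pi_t(i\mid s)\phi_i(e_t)$. Consider the map that replaces $e_t(s)$ by $\hat e_t(s)$ and $\beta_i$ by $\beta_i+\Lambda_i(\lceil t_i\rceil)$, and then projects each coordinate onto its allowed interval. This is a continuous map of the box to itself, so it has a fixed point by Brouwer's theorem. We show that the projections have no effect at this point.

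*Step 1: the switches occur on time.* Fix $1\le i\le M$ and let $t=\lceil t_i\rceil$. By Lemma 3, $H_i(t)=\mathcal O(1)=\mathcal O(\xi t)$. Moreover,

$$
\rho^{-n}[t_{i-n}-T]_+\le y^n(t-T)\qquad\text{and}\qquad t-T\ge(1-\sqrt x)\,t.
$$

If $\Lambda_i(t)>0$, the fixed-point condition forces $\beta_i=\beta+\sqrt\xi$. Lemma 4(c) then gives

$$
\Lambda_i(t)/\Delta_i\le-(1-y^n)(1-\sqrt x)\sqrt\xi\,t+\mathcal O(\xi t)<0,
$$

a contradiction. The case $\Lambda_i(t)<0$ is symmetric. Hence $\Lambda_i(\lceil t_i\rceil)=0$.

*Step 2: the log-odds are large away from the switch.* We claim that

$$
\Lambda_i(t)\ge c\xi\Delta_it\ \ \text{ if }t\le(1-\xi)t_i,\qquad\Lambda_i(t)\le-c\xi\Delta_it\ \ \text{ if }t\ge(1+\xi)t_i. \tag{12}
$$

If $t<(1+\xi)t_{i-1}$, then $t_i-t\ge ct$. Lemmas 3 and 4(c) give $\Lambda_i(t)/\Delta_i\ge ct-\mathcal O(\sqrt\xi\,t)$, which suffices. If $t\ge(1+\xi)t_{i-1}$, sum Lemma 4(b) between $t$ and $\lceil t_i\rceil$ and use Step 1. This gives (12), since $|t-\lceil t_i\rceil|\ge\xi t/4$ in both of its cases.

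*Step 3: the values stay in the box.* Fix $t$ and $s$, and let

$$
i^-:=\iota(t/(1+\xi),s),\qquad i^+:=\iota(t/(1-\xi),s).
$$

Both indices lie in $\{1,\dots,M+n\}$, and $i^+\in\{i^-,i^-+n\}$.

Apply (12) to consecutive actions at $s$. Every action other than $i^-$ and $i^+$ has weight at most $\exp(-c\xi\Delta_{i^+}t)$ times the larger of their two weights. Since $t\ge(1-\xi)t_{i^+-n}$,

$$
\Delta_{i^+}t\ge c\,\xi T\,y^{-i^+}\ge c\,\xi T\,i^+.
$$

The other actions therefore have total probability at most

$$
3(M+n)\exp(-c\,\xi^2T\,i^+)\le\xi^2\rho^{i^+}=\xi\delta_{i^+},
$$

where the inequality holds for all $i^+\ge1$ once $C_0$ is large enough.

By Lemma 4(a), $\phi_{i^-}(e_t)=\delta_{i^-}$. If $i^+=i^-+n$, then $t\ge(1-\xi)t_{i^-}\ge(1+\xi)t_{i^--1}$, so (9) and Lemma 4(b) give $\delta_{i^+}\le\phi_{i^+}(e_t)\le\delta_{i^-}$. In either case,

$$
(1-\xi)\delta_{i^+}\le\hat e_t(s)\le(1+\xi)\delta_{i^-}.
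$$

This is (11), so the fixed-point condition gives $e_t=\hat e_t$.

The identity $e_t=\hat e_t$ says that $1-e_t$ is the fixed point of $B_{\hat\pi_t}$. Hence $Q_{\hat\pi_t}(s_i,i)=1-\phi_i(e_t)$, and $\hat\pi_{t+1}$ is the SC update of $\hat\pi_t$. Finally, $\hat\pi_T(i\mid s_i)=K_i/K$ is the uniform policy on the copies. ∎

*Proof of Theorem 3.* Fix $\xi$, allow constants to depend on it, and take the instance from Proposition 2. We have $Q_0\ge1-3\xi\ge1/2$. Also $V^*\le1$, because the adversary can always end the process.

By (9), the deterministic policy with actions $M+1,\dots,M+n$ has value $1-\delta_j$ at $s_j$ for $M<j\le M+n$. Thus $V^*(s_M)\ge1-\delta_{M+n}$. Whenever $T+k<(1-\xi)t_M$, condition (11) gives

$$
V^*(s_M)-V_k(s_M)\ge(1-\xi)\delta_M-\delta_{M+n}\ge\Delta_M/2.
$$

Choose the largest $M$ with $\Delta_M/2>\varepsilon$. Then $M=\Theta(\log(1/\varepsilon))$ and $T=\Theta(\log M)$, so (10) gives $K\le M^{\mathcal O(1)}$. Since $x^{-M}=\rho^{-pM}=\Theta(\varepsilon^{-p})$,

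$$
(1-\xi)t_M-T=\Theta(T\varepsilon^{-p}).
$$

This exceeds $\varepsilon^{-p}$ for small $\varepsilon$, because $T\to\infty$. ∎

### 4.4 Values of the Optimal Exponent

Corollary 1 collects the three cases in which the upper and lower bounds meet.

**Corollary 1.** *The optimal exponent has the following properties.*

*(a) For every $n\ge1$, $p_n^*(\gamma)=1$ if $\gamma\le1/n$, and $p_n^*(\gamma)\ge\underline p_n(\gamma)>1$ otherwise.*

*(b) For $\gamma>1/2$, $p_2^*(\gamma)$ is the unique $p>1$ satisfying*

$$
\gamma^p(p-1)^{p-1}=(1-\gamma)\,p^p.
$$

*(c) For fixed $\gamma$ and $n\to\infty$,*

$$
p_n^*(\gamma)=\frac1{1-\gamma}\left(1-\frac{\log n+\mathcal O_\gamma(\log\log n)}{2n}\right).
$$

As $\gamma\to1$, part (b) shows that $(1-\gamma)p_2^*(\gamma)$ tends to the root $0.278\ldots$ of $ze^z=1/e$. In this limit, two states already produce more than a quarter of the largest exponent that any number of states can produce.

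## 5 Discussion and Conclusion

Our results separate the removable and unavoidable parts of the exponent in [3]. By Theorem 2, its logarithmic factor and its dependence on the initial values can be removed, even for robust MDPs. By Theorem 3, its growth at rate $1/(1-\gamma)$ cannot be removed by any argument that also covers robust MDPs. This remains true if the leading constant may depend arbitrarily on the number of states and polynomially on $|\mathcal A|$ and $1/\underline\pi$.

Robust value iteration reaches accuracy $\varepsilon$ on the same instances in $\mathcal O(\log(1/\varepsilon))$ iterations. SC is slower because its policy gives every past Q-function equal weight. An action that looked poor against earlier opponents must recover all of its lost weight before it is used, and the opponent exploits this delay.

We have not determined $p_n^*(\gamma)$ exactly for $n\ge3$ and $\gamma>1/n$. For $n=3$ and $\gamma$ near one, Theorem 1 and the choice $x=1/e$ in (8) place $(1-\gamma)p_3^*(\gamma)$ between $0.42$ and $0.47$. Corollary 1 suggests that $p_n^*=\underline p_n$ for every $n$. We leave this open.

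## Appendix A Comparison to Natural Policy Gradient

Natural policy gradient with constant step size $\eta>0$ replaces (1) by

$$
\pi_{k+1}(a\mid s)\propto\pi_k(a\mid s)\exp\big(\eta Q_k(s,a)\big). \tag{13}
$$

This is robust policy mirror descent with the Kullback–Leibler divergence. Li, Lan, and Zhao [6] prove linear convergence of mirror descent with increasing step sizes. For a constant step size and the Euclidean divergence, they obtain the rate $\mathcal O(\max\{1/k,1/\sqrt{\eta k}\})$. For general divergences, their analogous result assumes that the uncertainty sets are relatively strongly convex. Corollary 2 describes what happens without that assumption.

**Corollary 2.** *Fix $\eta>0$. Theorems 1–3 and Corollary 1 hold for the update (13), with $L$ replaced by $1+L/\eta$ in (2) and in the upper bounds. The constants in Theorem 3 may depend on $\eta$.*

In particular, for $\gamma>2\sqrt2-2$, the update (13) has no $\mathcal O(k^{-1/2})$ guarantee whose constant is polynomial in $|\mathcal A|$ and otherwise depends only on $\gamma$ and $\eta$. This holds already for two non-absorbing states and a uniform initial policy.

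## Appendix B Deferred Proofs

### Proof of Lemma 1

Suppose inductively that $V_k>0$. By Jensen's inequality,

$$
(B_{\pi_{k+1}}V_k)(s)=\frac{\sum_a\pi_k(a\mid s)Q_k(s,a)^2}{V_k(s)}\ge V_k(s).
$$

Iterating the monotone contraction $B_{\pi_{k+1}}$ gives $V_{k+1}\ge V_k$. Since $\pi_{k+1}$ is supported on the sets $\mathcal A_0(s)$, we also have $B_{\pi_{k+1}}V^*\le V^*$. Iterating again gives $V_{k+1}\le V^*$. ∎

### Proof of Lemma 2

Regard $\kappa$ as a continuous function of $x\in(0,1]$. The quantity $x^{1-1/p}$ is nonincreasing in $p$, so (8) implies that $\kappa$ is positive somewhere. Since $\kappa(1)=\gamma-1<0$, the point $x^*:=\sup\{x:\kappa(x)>0\}$ lies in $(0,1)$ and satisfies $\kappa(x^*)=0$. As $x\to x^*$ through points with $\kappa(x)>0$, the denominator $1-y^n$ stays bounded away from zero. Hence $\beta\to0$ through positive values. ∎

### Proof of Lemma 3

Let $j\equiv i\pmod n$. Phase $j-r$ has length $(1-x)x^rt_j$, so

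$$
\int_{t_{j-n}}^{t_j}h_i(u)\,du=(1-x)\,t_j\big(\gamma G(y)-G(x)\big)=\kappa\,(t_j-t_{j-n}).
$$

Summing these identities gives $\int_0^{t_j}h_i=\kappa t_j$. Therefore $H_i(t_i)=(\kappa+\beta y^n-\beta)t_i=0$, and $H_i(t_j)\ge\kappa t_j$ for $j\le i-n$.

The function $h_i$ is nonincreasing on each $[t_{j-n},t_j)$, so $H_i$ is concave on each $[t_{j-n},t_j]$. It follows that $H_i(t)\ge\kappa t$ for $t\le t_{i-n}$. On $[t_{i-n},t_i]$, concavity gives

$$
H_i(t)\ge\kappa t_{i-n}\frac{t_i-t}{t_i-t_{i-n}}\ge\kappa x^n(t_i-t). \qquad ∎
$$

### Proof of Lemma 4

For small $\xi$, every $\beta_j$ lies in $[\beta/2,\gamma/2]$. By the mean value theorem,

$$
\Lambda_i(t+1)-\Lambda_i(t)=\frac{\phi_{i+n}(e_t)-\phi_i(e_t)}{1-z}\qquad\text{for some }z\in[0,3\xi]. \tag{14}
$$

(a) By (11), $e_t(s_j)-\delta_j\le\xi\delta_{i-n}$ for $i-n<j\le i$. This is smaller than $\beta_{i-n}\Delta_{i-n}$, so the bracket in (9) vanishes.

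(b) By (11), $e_t(s_j)\le(1+\xi)\delta_j$ for $i\le j<i+n$. The maximum in the formula for $\phi_{i+n}$ is therefore at most $\Delta_i+\xi\delta_i$. Since $\phi_i\ge\delta_i$,

$$
\phi_{i+n}(e_t)-\phi_i(e_t)\le-(1-\gamma)\Delta_i+\xi\delta_i\le-\tfrac12(1-\gamma)\Delta_i.
$$

Now apply (14).

(c) Call an integer $u\in[T,t)$ *regular* if it lies in none of the intervals $[(1-\xi)t_m,(1+\xi)t_m]$. The $t_m$ grow geometrically and $\xi T\ge4$, so only $\mathcal O(\xi t)$ integers are irregular. For every $e\ge0$, formula (9) gives $\phi_i(e)=\gamma\max_se(s)+\mathcal O(\delta_i)$. By (14), the irregular integers contribute $\mathcal O(\xi t\Delta_i)$ to $\Lambda_i(t)$.

Let $u$ be regular and lie in phase $m$, so that $m\le i$. Then $[u,u+1)$ lies in the same phase, and $|e_u(s_{m+j})-\delta_{m+j}|\le\xi\delta_m$ for $0\le j<n$.

Consider an action $\ell\ge m+n$. In the maximum defining $\phi_\ell(e_u)$, the term for state $s_{m+j}$ is within $\xi\delta_m$ of

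$$
\delta_{m+j}(1-\rho^{nq_j}),\qquad\text{where }q_j:=\lfloor(\ell-m-j)/n\rfloor.
$$

For $j=0$, this expression is at least $\Delta_m$. For $j\ge1$, it is at most $\rho$ times its value at $j=0$. For small $\xi$, the maximum is thus attained at $s_m$. The bracket in (9) is positive, because $\beta_{\ell-n}\Delta_{\ell-n}\le\gamma\Delta_m/2$. Hence

$$
\phi_\ell(e_u)=\gamma e_u(s_m)-h_\ell(u)\delta_\ell-\beta_{\ell-n}\Delta_{\ell-n}. \tag{15}
$$

If $m\le i-n$, apply (15) to $\ell=i$ and $\ell=i+n$. If $i-n<m\le i$, apply it to $\ell=i+n$ and use part (a), which gives $\phi_i(e_u)=\delta_i=\gamma\delta_m-h_i(u)\delta_i$. Since $h_{i+n}=h_i$, both cases and (14) yield

$$
\frac{\Lambda_i(u+1)-\Lambda_i(u)}{\Delta_i}=h_i(u)-\beta_i+\rho^{-n}\beta_{i-n}\mathbf 1\{u<t_{i-n}\}+\mathcal O(\xi).
$$

The main term is bounded, and it is constant on $[u,u+1)$ for regular $u$. Its sum over regular integers therefore equals its integral over $[T,t]$ up to $\mathcal O(\xi t)$. Adding $\Lambda_i(T)/\Delta_i=H_i(T)$ proves (c). ∎

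### Proof of Corollary 1

We begin with two lower bounds. Fix $k$, and give each state two equally likely actions that end the process with rewards $1$ and $1-\delta$, where $\delta=1/(2k+2)$. The gap at iteration $k$ is

$$
\frac{\delta(1-\delta)^k}{1+(1-\delta)^k}\ge\frac\delta3,
$$

so $p_n^*\ge1$. Next, let $\gamma>1/n$ and suppose that (2) holds with an exponent $p'<p$, where $1<p<\underline p_n$. At $k=\lfloor\varepsilon^{-p}\rfloor$, Theorem 3 gives $\varepsilon=\mathcal O(\varepsilon^{p/p'}\log\log(1/\varepsilon))$, which is false as $\varepsilon\to0$. Hence $p_n^*\ge\underline p_n$.

The function $\psi$ is continuous, with $\psi(1)=\gamma$ and $\psi(p)\to0$ as $p\to\infty$. It is strictly decreasing, because $(\log\psi)'(p)=\log(\gamma(p-1)/p)<0$.

(a) If $\gamma\le1/n$, then $(n-1)\psi(p)<(n-1)\gamma\le1-\gamma$ for all $p>1$ when $n\ge2$, and $\mu=1-\gamma$ when $n=1$. Theorem 1 gives $p_n^*\le1$. The case $\gamma>1/n$ was shown above.

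(b) Let $p_0>1$ solve $\psi(p_0)=1-\gamma$. Theorem 1 gives $p_2^*\le p_0$. For $n=2$ and $x=z^p$, the inequality in (8) becomes $1-\gamma<z^{p-1}(\gamma-z)$. This is solvable exactly when $p<p_0$, so $\underline p_2=p_0$.

(c) Theorem 2 gives $1/p_n^*\ge1-\gamma+\alpha_n$. For the reverse bound, take

$$
u:=\frac{\log n}{\gamma n},\qquad x:=e^{-u},\qquad b:=\gamma-\frac{(1-\gamma)\log n}{2n}-\frac1n.
$$

Then $x^n=o(1/n)$ and $x^{bn}=(1+o(1))/n$. Using $G(x)=(1-x^n)/(1-x)$, we obtain

$$
\log\frac{G(x)}{G(x^b)}=\log b+\frac{(1-b)u}2+\frac{1+o(1)}n=\log\gamma-\frac{1/\gamma-1+o(1)}n.
$$

For large $n$, the inequality in (8) therefore holds with $1-1/p=b$. Hence

$$
\frac1{p_n^*}\le1-b=(1-\gamma)\Big(1+\frac{\log n}{2n}\Big)+\frac1n.
$$

Taking reciprocals of the two bounds completes the proof. ∎

### Proof of Corollary 2

Let $Z_k(s):=\sum_a\pi_k(a\mid s)e^{\eta Q_k(s,a)}$. Nonnegativity of the Kullback–Leibler divergence and Jensen's inequality give

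$$
B_{\pi_{k+1}}V_k\ge\eta^{-1}\log Z_k\ge V_k.
$$

As in Lemma 1, it follows that $V^*\ge V_{k+1}\ge\eta^{-1}\log Z_k\ge V_k$. Redefine $f_k:=V^*-V_k$ and $F_k:=\max_sf_k(s)$. For an optimal supported action $a^*$ at $s$,

$$
\frac1\eta\log\frac{\pi_{j+1}(a^*\mid s)}{\pi_j(a^*\mid s)}\ge Q_j(s,a^*)-V_{j+1}(s)\ge f_{j+1}(s)-\gamma F_j.
$$

Summing and using $f_0\le1$ gives (3) with $1+L/\eta$ in place of $L$. The proofs of Theorems 1 and 2 then apply unchanged.

For Theorem 3, define

$$
\omega_{t+1}(i):=\omega_t(i)e^{-\eta\phi_i(e_t)},\qquad\Lambda_i(t):=\frac1\eta\log\frac{\omega_t(i)}{\omega_t(i+n)},
$$

and choose $\omega_T$ so that $\Lambda_i(T)=\Delta_iH_i(T)$. Equation (14) holds with $z=0$. The rest of the proof is the same, with constants depending on $\eta$.

Finally, the two-action example in the proof of Corollary 1 has gap at least $\delta/(1+e^{\eta/2})$ under (13). That proof therefore also carries over. ∎
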